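# The Energy Cost of Exact Quantized Average Consensus with Transmission Stopping on Unknown Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifetime of a battery-powered network is limited by its busiest node. We ask how often this node must transmit when anonymous nodes have to compute the exact average of their integer values and then fall silent. The nodes may broadcast and unicast, but have no information on the size or diameter of their strongly connected digraph. For logarithmic messages and polynomial stopping time, we prove that the cost is polynomial. Every deterministic algorithm requires $\Omega(\sqrt{m/\log m})$ transmissions from some node of some digraph with at most $m$ links, even if all degrees are at most $\sqrt m$ and the initial values are distinct. On this class the bound is tight up to logarithmic factors: we give a synchronous algorithm that is correct on every strongly connected digraph and uses $O(\sqrt m\log^3 m)$ transmissions per node on the class. We also prove lower bounds of order $(n/\log^2 n)^{1/3}$ on $n$ nodes in two further cases: deterministic algorithms on digraphs with degrees at most two, and randomized algorithms that are correct with probability one. With two-way links, $O(\log^3 n)$ transmissions suffice.

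## 1. INTRODUCTION

Wireless sensors that run on batteries or harvested energy can afford only a limited number of transmissions. Their coordination protocols should therefore use short messages and stop once the task is complete. Average consensus is a basic task of this kind, and its quantized version has been studied on both undirected and directed graphs [2, 3].

Rikos, Hadjicostis and Johansson [1] showed that exact averaging is compatible with transmission stopping on strongly connected digraphs, even when no global parameter is known. Their nodes combine broadcasts with unicasts. They state an upper bound of $n+(n-1)m$ transmissions per node, and leave open the minimum energy per node and operation under an energy budget [1, Remark 3]. We study the worst-case version of this question over all algorithms in their communication model. In particular, can a polylogarithmic battery suffice?

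The closest lower bounds concern other models. Hendrickx and Tsitsiklis [4] show that anonymous broadcasting nodes cannot average without using their out-degrees. Kuhn and Oshman [5] prove polynomial bounds for aggregation in directed broadcast networks whose nodes do not know who hears them. Langberg, Schwartz and Bruck [6] treat broadcasting and labeling in anonymous digraphs that need not be strongly connected. Recent algorithms for anonymous networks [7, 8] minimize rounds, and let nodes transmit in every round. We know of no earlier polynomial lower bound on the transmissions needed for averaging by nodes that know their out-degrees and can address each outgoing link.

### 1.1 Main Contributions

The following statements concern anonymous nodes without global knowledge, logarithmic messages, and polynomial stopping time.

- Every deterministic algorithm needs $\Omega(\sqrt{m/\log m})$ transmissions at some node in the worst case. This holds with degrees at most $\sqrt m$, and with either binary or distinct values (Theorem 1).
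- Large degrees are not the cause of the polynomial cost. With in- and out-degrees at most two, deterministic algorithms need $\Omega((n/\log^2 n)^{1/3})$ transmissions (Theorem 2).
- The latter bound also holds, on sparse digraphs, for randomized algorithms that are correct with probability one (Theorem 3).
- A deterministic synchronous algorithm with timers uses $O(B_0\log^3 m)$ transmissions per node (Theorem 4), where
$$B_0=\min\{m^{2/3},\ \max(\Delta,\sqrt{\mu m})\}.\tag{1}$$
Here $\Delta$ is the largest out-degree and $\mu$ is the largest number of nodes sharing an initial value. For distinct values and degrees at most $\sqrt m$, the optimal exponent is therefore $1/2$.

The lower bounds allow unlimited memory, arbitrary coding, and signaling by silence. They show that if every battery is small, pieces of several executions can be assembled into a larger network that falls silent with the wrong average.

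This assembly is in the tradition of covering arguments [10] and of gluing arguments for locally checkable proofs [11]. A chain with geometrically decreasing shares was used in [6] against commodity-preserving protocols. The additional difficulty here is that the algorithm is arbitrary and can unicast. We overcome it with subnetworks that force two links to carry identical messages.

### 1.2 Paper Organization

Sections 2 and 3 give the model and the problem. Section 4 proves the lower bounds, and Section 5 develops the algorithm. Section 6 derives the energy requirements, and Section 7 lists what remains open.

## 2. NOTATION AND BACKGROUND

### 2.1 Graph-Theoretic Notions

A *network* is a strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ without loops or parallel links, with $n\ge2$ nodes and $m$ links. A link carries messages from its *tail* to its *head*. Each node $v$ has an initial value $y_v\in\mathbb Z$ with $|y_v|\le n^\kappa$, where $\kappa\ge2$ is a fixed constant. Its incoming and outgoing links have arbitrary local numbers, called *ports*. Logarithms are to base two.

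### 2.2 Node Operation

All nodes run the same program in synchronous steps $t=0,1,\dots$. The *initial data* of a node are its value, its in-degree and its out-degree.

At each step a node updates its estimate of the average and makes finitely many transmissions. These actions may depend on its initial data, on $t$, and on everything received before step $t$. As in [1], a *transmission* is either a broadcast on all outgoing ports or a unicast on one of them. Messages are nonempty bit strings.

## 3. PROBLEM FORMULATION

An algorithm is *correct* if, on every network, every estimate is eventually always equal to
$$q=\frac1n\sum_{v\in\mathcal V}y_v .$$

Let $E,b,T$ be positive integers. An execution *respects the budget* $(E,b,T)$ if each node makes at most $E$ transmissions, each of at most $b$ bits, all before step $T$. We seek the smallest possible $E$. The parameter $T$ is needed because the time of a transmission carries information (see, e.g., [9]). Put
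$$\beta=b+\lceil\log T\rceil+3,\qquad M=2^{\beta E}.$$
For logarithmic messages and polynomial time, $\beta=O(\log n)$.

The *transcript* of a link lists the step, the mode (broadcast or unicast) and the content of each message on it. An entry has at most $2^{\beta-1}$ possible values. Hence the set $\mathcal T$ of transcripts allowed by the budget has at most $M$ elements.

In the *truncation* of an algorithm, a node becomes permanently silent just before it would violate the budget. The truncation produces only transcripts in $\mathcal T$. It agrees with the original algorithm whenever the latter respects the budget.

## 4. BOUNDING THE NUMBER OF TRANSMISSIONS FROM BELOW

### 4.1 Assembling a Network with the Wrong Average

*Setup:* A *splitter* is a subnetwork with one input link and two output links. Each of its nodes must be reachable from the input and must be able to reach an output.

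Let $K=32\beta E$, so that $K\ge128$. For $a\in\{0,1\}^K$ with $a_1=1$ and $a_2=0$, a *chain network* $G(a)$ has the following parts.

- There are splitters $S_1,\dots,S_K$, all with the same number of nodes. For $i<K$, the first output of $S_i$ is the input of $S_{i+1}$.
- The second output of $S_i$ enters a *collector* node $c_i$. The collectors with $a_i=1$ form a directed path, in order of index, called the first path. Those with $a_i=0$ form the second path.
- A *junction* consists of two nodes and a link $w'\to w$. Both paths lead into $w'$, and the first output of $S_K$ enters $w$. The only link leaving $w$ is the input of $S_1$.

The node set and the initial values do not depend on $a$, although the wiring inside the splitters may. The values in $S_i$ sum to zero for every $i\ne i_*:=K/2+1$, and have a nonzero sum for $i=i_*$. Collector values lie in $\{0,\dots,K\}$. All these networks have the same average $q$.

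**Lemma 1.** *Suppose that, for at least $2^{K-4}$ vectors $a$, we have a chain network $G(a)$ and an execution respecting the budget, such that:*

1. *the two outputs of each splitter carry the same transcript;*
2. *across these executions, the output transcript of $S_i$ is a function of $i$ and its input transcript.*

*Then there is a network $\widehat G$ whose average differs from $q$, and whose nodes are copies of nodes of these networks, with the same initial data. Every link of $\widehat G$ joins two ports that carried the same transcript in their original executions.*

**Proof.** Classify the vectors $a$ by the transcripts leaving the two paths and the junction, and by the integers $\sum_i a_i$ and $\sum_i a_iy_{c_i}$. There are at most $4K^3M^3$ classes. Since $13K/32>6+3\log K$, some class $F$ has more than $2^{K/2}$ members. By condition 2 and induction on $i$, the output transcript of each $S_i$ is the same throughout $F$.

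Because $|F|>2^{K/2}$, there are distinct $a^1,\bar a^1\in F$ that differ only in the first half, and distinct $a^2,\bar a^2\in F$ that differ only in the second half. Let $\varphi(x)=\sum_j2^{K-j}x_j$. Order the pairs so that
$$p_1=\varphi(a^1-\bar a^1)>0,\qquad p_2=-\varphi(a^2-\bar a^2)>0,$$
and put
$$H=p_1+p_2,\qquad \delta=p_2(a^1-\bar a^1)+p_1(a^2-\bar a^2).$$
Then
$$\varphi(\delta)=0,\qquad \sum_j\delta_j=0,\qquad \sum_j\delta_jy_{c_j}=0,\qquad |\delta_j|<H.\tag{2}$$

Take $H$ copies of the junction. To each of $p_2$ of them attach a copy of the first path of $G(a^1)$ and of the second path of $G(\bar a^1)$. To each of the other $p_1$ attach a copy of the first path of $G(a^2)$ and of the second path of $G(\bar a^2)$. This creates $H+\delta_i$ copies of $c_i$.

For $1\le i\le K+1$, define
$$n_i=H+\sum_{j=i}^K2^{i-j-1}\delta_j .$$
By (2), we have $n_1=n_{K+1}=H$ and $n_i>0$. Moreover,
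$$2n_i=n_{i+1}+(H+\delta_i),\qquad 1\le i\le K,\tag{3}$$
so all $n_i$ are integers. Take $n_i$ copies of $S_i$. The junctions and splitters can all be copied from one network in $F$.

By (3), the copies of $S_i$ have exactly as many outputs as are needed by the copies of $c_i$ and $S_{i+1}$, with the junctions in place of $S_{K+1}$. Let junction $h$ feed copy $h$ of $S_1$. Send the second output of that copy to the node $c_1$ attached to junction $h+1$, modulo $H$. At each level, match the remaining outputs and inputs arbitrarily. By condition 1 and the choice of $F$, matched ports have equal transcripts.

No loops or parallel links arise. Every node can be reached from a junction and can reach a junction. Each junction reaches the next, so the digraph is strongly connected.

Summing (3) and using (2) gives $\sum_{i\le K}n_i=KH$. There are also $KH$ collectors. Thus $\widehat G$ has exactly $H$ times as many nodes as $G(a)$. By (2), its total value differs from $H$ times that of $G(a)$ by
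$$(n_{i_*}-H)\sum_{v\in S_{i_*}}y_v=-2^{-K/2}p_1p_2\sum_{v\in S_{i_*}}y_v\ne0 .$$
Its average is therefore different from $q$. $\square$

For a deterministic algorithm, induction on time shows that each node of $\widehat G$ behaves exactly like its original, forever. Consequently, **the executions of a correct deterministic algorithm cannot satisfy the hypotheses of Lemma 1.**

### 4.2 The Square-Root Bound

A *star splitter* has a center, which receives the input and is the tail of both outputs. It also has leaves, each with one link from the center and one link back.

**Theorem 1.** *Suppose that a correct deterministic algorithm respects the budget $(E,b,T)$ on every network with at most $m$ links, all degrees at most $\sqrt m$, and distinct initial values. Then*
$$E>\sqrt{m/(200\beta)} .$$
*The same holds with values in $\{0,1\}$ in place of distinct values.*

**Proof.** Assume $200\beta E^2\le m$, and use star splitters with $E$ leaves. A chain network then has $n=K(E+2)+2$ nodes and at most $2n\le m$ links. Its degrees are at most $E+2\le\sqrt m$.

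For binary values, give value 1 to the center of $S_{i_*}$ and value 0 to all other nodes. For distinct values, put $y_{c_i}=i$. Give the leaves and junction nodes distinct values in $\{K+1,\dots,n\}$, using a consecutive block for each splitter. The center of $S_{i_*}$ gets value 0, and every other center gets minus the sum of its leaves.

For each $a$, run the truncated algorithm and wire the outgoing ports of each center as the execution proceeds. When the center first unicasts on a port, connect that port to its first unassigned leaf. This is consistent with the past, because unassigned leaves and outputs have received only broadcasts. There are enough leaves, since the center transmits at most $E$ times. At step $T$, wire the remaining ports in a fixed order.

Both outputs carry precisely the broadcasts of the center, and these are determined by the splitter's input transcript. The original algorithm respects the budget on the resulting network, so this is its execution. Lemma 1 applies to all $2^{K-2}$ vectors $a$, a contradiction. $\square$

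### 4.3 Digraphs with Degrees at Most Two

With bounded degrees, a node can afford to use all its ports separately. We instead exploit the fact that short transcripts cannot distinguish all long paths.

**Lemma 2.** *Fix a truncated deterministic algorithm. There is a deterministic procedure that reads an input transcript step by step and wires a splitter so that its two outputs carry the same transcript. The splitter has a fixed set of $O(\beta E^2)$ nodes, with in- and out-degrees at most two. One node has a prescribed value, and all others have value zero. The outputs at step $t$ are determined by the input before step $t$.*

**Proof.** *Construction.* Put $\lambda=3\beta E+1$. For $\sigma\in\{0,1\}^\lambda$, a *half* consists of rail nodes $u_1,\dots,u_\lambda$ and a directed path $e_1\to\dots\to e_\lambda$. Its input enters $u_1$. Each $u_p$ has outgoing ports 0 and 1. Port $\sigma_p$ leads to $u_{p+1}$, or is the *rail output* if $p=\lambda$. The other port leads to $e_p$. The link leaving $e_\lambda$ is the *report output*. Write $R_\sigma(\tau)$ for the rail output transcript on input $\tau$.

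A *segment* has two halves. It is *straight* if both use the same word. A *crossed* segment uses words $\sigma\ne\sigma'$ and is modified as follows. Let $p$ be their first differing position, and let $u_p,u'_p$ be the two rail nodes at that position. Exchange the heads of the links leaving $u_p$ and $u'_p$ on port $\sigma'_p$. On inputs $\tau,\tau'$, a crossed segment has two properties.

(a) Its rail outputs are $R_\sigma(\tau)$ and $R_{\sigma'}(\tau)$, because both rails now continue from $u_p$.

(b) If $\tau$ and $\tau'$ agree before step $t$, the exchange affects none of its outputs before step $t$. Indeed, $u_p$ and $u'_p$ have behaved identically until then.

The splitter has a *gate* $g$, which holds the prescribed value and receives the input. The two ports of $g$ feed a series of $E+1$ segments, connected by their rail outputs. The rail outputs of the last segment are the outputs of the splitter. All report outputs enter separate nodes of one further path, which leads into $g$.

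For any choice of straight and crossed segments, every node is reachable from $g$. Every node either lies on the first rail, which leads to an output, or can reach $g$. The size and degree bounds are immediate.

*Open segments.* Initially all segments are *open*, meaning that their wiring is undecided. We maintain that the two inputs of an open segment have been equal so far. For each open segment we declare a rail transcript and a report transcript, common to its two halves. We keep the set $\Sigma$ of all words that would have produced these transcripts.

Let $N$ be the number of pairs in $\mathcal T^2$ extending the two declared partial transcripts. The possible declarations for the next step partition both $\Sigma$ and these $N$ pairs. Some declaration therefore does not decrease $|\Sigma|/N$, and we choose one. At all times,
$$|\Sigma|\ge 2^\lambda/M^2>M.\tag{4}$$

*Crossing a segment.* At step $t=0$, and at every later step $t$ in which $g$ transmits, we wire the first open segment. Let $\tau^*$ be the complete transcript that would arrive at its first input if $g$ were silent after step $t$. This is well defined: the earlier segments are already wired, and rail nodes hear only from $g$ or from rail nodes.

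By (4), there are distinct $\sigma,\sigma'\in\Sigma$ with $R_\sigma(\tau^*)=R_{\sigma'}(\tau^*)$. Make the segment crossed with these words. By (b), this agrees with all its earlier declarations. By (a), its rail outputs remain equal until the next transmission of $g$, since until then its first input agrees with $\tau^*$. Thus the remaining open segments continue to receive equal inputs.

At most $E+1$ crossings occur. The last segment has equal outputs while it is open. If it is ever crossed, $g$ has no transmissions left, so its outputs stay equal. At step $T$, make each remaining open segment straight, using a word from its set $\Sigma$. Resolving all choices by fixed orders makes the procedure deterministic. $\square$

**Theorem 2.** *Suppose that a correct deterministic algorithm respects the budget $(E,b,T)$ on every network with at most $n$ nodes, in- and out-degrees at most two, and values in $\{0,1\}$. Then $E=\Omega((n/\beta^2)^{1/3})$.*

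**Proof.** Give value 1 to the gate of $S_{i_*}$ and value 0 to all other nodes. For each $a$, run the truncated algorithm, applying the procedure of Lemma 2 to all splitters simultaneously. The resulting chain networks have degrees at most two and $O(K\beta E^2)=O(\beta^2E^3)$ nodes. If their size were at most $n$, these would be executions of the original algorithm satisfying the hypotheses of Lemma 1. $\square$

### 4.4 Randomized Algorithms

We now give each node an independent infinite tape of random bits.

**Theorem 3.** *Suppose that a randomized algorithm is correct with probability one on every network. Suppose also that it respects the budget $(E,b,T)$ with probability at least $1/2$ on every network with at most $n$ nodes, at most $2n$ links, and values in $\{0,1\}$. Then $E=\Omega((n/\beta^2)^{1/3})$.*

**Proof.** Use star splitters with $9KE$ leaves and the binary values from Theorem 1. The chain networks have $O(\beta^2E^3)$ nodes. Suppose that this number is at most $n$. Wire the outgoing ports of each center uniformly at random, and use the same wirings and tapes for all $a$.

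Consider the truncated execution on a fixed $G(a)$. Ports not yet used for a unicast have carried identical transcripts, so their wiring remains conditionally uniform. A unicast on a new port therefore reaches an output with probability at most $2/(8KE)$. The centers make at most $KE$ unicasts in total. Hence, with probability at least $1/2-1/4$, the original execution respects the budget and no splitter output carries a unicast. By averaging, with positive probability this happens for at least $2^{K-4}$ vectors $a$ at once.

Given initial data and finite incoming transcripts, call a finite list of transmissions together with an eventually constant rational estimate a *response*. There are countably many such inputs and responses. Thus almost every tape has the following property: each response that it gives to an input is given to that input with positive probability.

Fix wirings and tapes with this property, for which at least $2^{K-4}$ vectors behave as above and the algorithm is correct on every $G(a)$. Lemma 1 yields $\widehat G$. With positive probability, each node of $\widehat G$ draws a tape that gives its original's response to its original's incoming transcripts. On this event all estimates settle at $q$, which is not the average of $\widehat G$. This contradicts correctness with probability one. $\square$

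**Remark 1.** The network $\widehat G$ has $2^{O(K)}$ times as many nodes as $G(a)$. The proofs thus use both exactness and the absence of a size bound, as required in [1]. They do not apply when a polynomial upper bound on $n$ is known. They also concern the busiest node, rather than the average node.

## 5. QUANTIZED AVERAGE CONSENSUS ALGORITHM WITH FEW TRANSMISSIONS

The algorithm runs trials with parameters $B=2,4,8,\dots$. A trial merges the nodes into a few trees, finds linear equations for the numbers of trees of each kind, and checks the result.

We use several known ideas. Trials with tests and alarms, and shared tables of classes, appear in [8] and the work cited there. Linear equations for class sizes are used in [7, 8]. Our probing is related to the traversal of unidirectional networks [12], and the merging rule is the ring election rule of [13, 14].

### 5.1 Basic Operations

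A trial is *regular* if all nodes take part and $B\ge B_0$, where $B_0$ is given by (1). In this case $n\le m\le B^2$. Sections 5.1–5.3 describe a regular trial. A *word* has $O(\log B)$ bits. Time is divided into slots of fixed polynomial length in $B$, each long enough for one of the operations below.

The nodes maintain a forest in which initially every node is a root. A non-root reaches its parent through a directed path of $\mathcal G_d$, called its *route*. Routes are created in $O(\log B)$ *runs*, and a node forwards for at most one route from each run. A packet therefore needs only a run number and a flag for its last hop. The nodes use two operations.

- **Aggregate.** Each root learns the sum, minimum or maximum of words held in its tree. Every non-root waits for its children and sends one word to its parent.
- **Publish.** All nodes learn the smallest of the words offered by any nodes, or learn that none was offered. The word is found bit by bit, with one flood per bit.

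Each operation costs $O(\log B)$ transmissions per node.

### 5.2 Merging the Trees

Roots are *light* or *heavy*, and initially all are light. A run starts with a set of *active* light roots. Each tries to find a path to another tree.

An active root grows a *cell*, initially consisting of itself. Other members are named by the iteration in which they joined. To address its cell, the root broadcasts, and each member repeats what it hears on the link through which it joined. In this way the root can order a member to send a *probe* on a specified port. The probe is *live* until the root cancels it. Cancellation uses the same broadcasts, which the heads of all its probes hear.

Each node keeps the set of iterations for which its subtree contains the head of a live probe. It reports every change of this set to its parent.

A root *withdraws* by becoming inactive and canceling all its probes. It then records one probed link as its *exit*, together with a word called its *tag*.

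> **Algorithm 1.A: One probing run**
>
> **Purge** consists of $B^2$ slots. In each slot, every active root checks whether its tree lacks a live probe from some iteration $j$ performed so far. If so, it withdraws, using the least such $j$. Its exit is its own $j$th probe, and its tag is (slot number, $j$).
>
> **Iteration:** For $i=1,\dots,B$:
>
> 1. Each active root probes a previously unprobed link whose tail is in its cell. If there is none, it repeats its first probe. Purge.
> 2. The head of each live $i$th probe answers with its out-degree if it belongs to no cell, and with 0 otherwise. Each active root $r$ obtains the answer $\alpha(r)$ given in its tree.
> 3. Each active root sends $\alpha(r)$ through its $i$th probe to the root of the tree entered by that probe. An active root receiving a value different from its own withdraws. Its exit is its $i$th probe, and its tag is (slot number, $\alpha(r)$). Purge.
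> 4. The head of each live $i$th probe joins the probing root's cell, unless it already belongs to a cell. That root $r$ records $\alpha(r)$ as the outcome of its probe.
>
> **End:** Active roots with unprobed links become heavy and inactive, and cancel their probes. Purge.

For a withdrawn root $r$, let $f(r)$ be the root of the tree containing the head of its exit.

**Lemma 3.** *Suppose that some root is inactive at the start of a run. Then at most $m/B$ roots become heavy, and all other initially active roots withdraw. If $r$ and $f(r)$ both have tags, their tags differ. The run costs $O(B\log B)$ transmissions per node.*

**Proof.** After a purge, let $A$ be the set of active roots. For each iteration $j$ so far there are exactly $|A|$ live probes, and each tree of $A$ receives at least one. Each therefore receives exactly one, and the $j$th probes define a permutation $\pi_j$ of $A$.

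It follows that the answer in Step 2 is unique. The true answer to the $i$th probe of $r$ is $\alpha(\pi_i(r))$. If $r$ survives Step 3, so does $\pi_i(r)$, and this answer equals $\alpha(r)$. Thus each root knows its actual cell, including its paths and out-degrees. Two live probes from one iteration have different heads, so the cells are disjoint.

A root that becomes heavy has probed $B$ distinct links with tails in its cell. There are at most $m/B$ such roots.

Suppose that a nonempty set $A$ remains active at the end, and let $C$ be the union of its cells. Every link with tail in $C$ has been probed. Its head $v$ lies in a tree of $A$ and belongs to some cell. We claim that $v\in C$.

If $v$ is a root, then $v\in A$. Otherwise $v$ joined its cell through a probe that was then the only live probe of its iteration in that tree. This probe must still be live, since the tree's root is active. Its owner therefore belongs to $A$, which proves the claim.

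Strong connectivity now gives $C=\mathcal V$. But $C$ lies within the trees of $A$, and some root is not in $A$. Hence $A$ is empty.

Next suppose that $r$ and $f(r)$ have the same tag. If the tag comes from a purge, both withdrew in the same slot for the same $j$. The $j$th probe of $r$ was then live in the tree of $f(r)$, a contradiction. If it comes from Step 3, then $f(r)$ received its own value, again a contradiction.

Each iteration uses a constant number of cell broadcasts and aggregations. Each iteration number enters and leaves a node's set at most once. This gives the stated cost. $\square$

The runs are organized in *stages*. At the start of a stage, each root aggregates the total value $Y$ and the size $Z$ of its tree. Merging ends if all roots are heavy, or if all are light and have the same pair $(Y,Z)$. A constant number of publications decides this. Otherwise the stage continues as follows.

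1. Divide the light roots into those with the smallest pair $(Y,Z)$ and the rest. Perform one run for each set, on the same forest. Neither set contains all roots.
2. Each withdrawn root installs a route along its cell path and through its exit. It does so by sending the list of at most $B+1$ ports along that path.
3. Call $r$ a *predecessor* of $f(r)$. A withdrawn root is a *peak* if it has a predecessor with a smaller tag. It *stays* if it has a predecessor that is a peak with a larger tag. Sending tags along the new routes and aggregating twice decides these conditions.
4. Each withdrawn root that does not stay becomes a child of the head of its exit.

**Lemma 4.** *Merging preserves the forest and costs $O(B\log^2B)$ transmissions per node. At its end, either all roots have the same pair $(Y,Z)$, or the number of roots is $R=O((m/B)\log B)$.*

**Proof.** On any cycle of $f$, consecutive tags differ by Lemma 3. A root with the largest tag on the cycle is a peak, so its successor stays. Step 4 therefore creates no cycle.

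For each staying root $r$, choose $r',r''$ with $f(r'')=r'$ and $f(r')=r$, where the tag of $r'$ exceeds the other two tags. Different roots $r$ give different $r'$ and different $r''$. No root can occur in both roles, because tags decrease after an $r'$ and increase after an $r''$. The pairs $\{r',r''\}$ are thus disjoint, and the number of light roots at least halves.

There are at most $1+\log n$ stages, each creating at most $2m/B$ heavy roots. Disjointness of the cells ensures that a node forwards for at most one route from each run. The cost follows from Lemma 3. $\square$

### 5.3 Determining the Average

The roots are partitioned into numbered *types*, initially just one. All nodes maintain a table with one row per type, and each root knows its own type.

To *record* a function $g$ on the roots, the nodes publish in turn the distinct pairs (type, value) with nonzero value. For each type that appeared, they also publish whether the value zero occurs. They then split the types so that $g$ is constant on each, and add its column to the table. If $g$ is nonzero at $s$ roots, this takes $O(1+s)$ publications. The functions $Y$ and $Z$ are recorded first.

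For a set $P$ of links, let $g_P(r)$ be the number of their tails in the tree of $r$, minus the number of their heads in that tree. Thus $\sum_rg_P(r)=0$. Define
$$W=\Big\{z:\ \sum_c z_c\,g_P(c)=0\ \text{ for every recorded }P\Big\},$$
where $z$ is a rational vector indexed by the current types. The unknown vector $z^*$, which counts the roots of each type, is positive and belongs to $W$.

Each node of out-degree at most $B$ now unicasts its port numbers $1,2,\dots$ on the corresponding links. All other links are assigned the number 0. While $\dim W>1$, the nodes repeat the following steps.

1. By the same local computation, choose a nonzero $z\in W$ with $z\ge0$ and at least one zero entry. Let $X$ be the set of roots whose types have entry zero, and let $U$ be the union of their trees.
2. Flood from $X$, so that each node $v$ learns its distance $d(v)$ from $X$. Each node broadcasts $(d(v),y_v)$. Label each link leaving $v$ by $(d(v),y_v,\text{assigned port number})$.
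3. Aggregate and publish the lexicographically smallest label of a link whose head is outside $U$. Let $P$ be the set of all links with this label. Aggregate and record $g_P$.

The vector in Step 1 exists. Take $x\in W$ not parallel to $z^*$, and subtract $(\min_c x_c/z^*_c)z^*$ from it. Such a vector can be found by linear programming without knowing $z^*$.

**Lemma 5.** *The procedure ends after $O(B\log^2B)$ publications and records $O(B\log B)$ columns. At its end there are rationals $x_P$ such that*
$$Y(c)-qZ(c)=\sum_Px_P\,g_P(c)\quad\text{for every type }c.\tag{5}$$

**Proof.** If all roots have the same pair $(Y,Z)$, there is one type and the claim is immediate. Otherwise let $R$ be as in Lemma 4.

Let $\rho$ be the first entry of the label chosen in Step 3. Every $v\notin U$ has an incoming link whose tail is at distance $d(v)-1$. Minimality gives $d(v)>\rho$. Hence all tails of $P$ lie in $U$, while at least one head does not.

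For a root $r$ of type $c$, put $h(r)=z_c/z_c^*$, using the types before the new column is recorded. Every earlier column $g_{P'}$ satisfies $\sum_rh(r)g_{P'}(r)=0$. Since $h$ vanishes on $X$ and is positive elsewhere,
$$\sum_rh(r)g_P(r)<0 .$$
The functions $g_P$ are therefore linearly independent on the roots. There are at most $R=O(B\log B)$ of them.

If $B\ge m^{2/3}$, recording them takes $O(R^2)=O(B\log^2B)$ publications. Suppose instead that $B\ge\max(\Delta,\sqrt{\mu m})$. Then each label belongs to at most $\mu$ links, so each $g_P$ has at most $2\mu$ nonzero entries. The number of publications is $O(R\mu)=O(B\log B)$.

At the end, $W$ is spanned by $z^*$. The vector $Y-qZ$ is orthogonal to $z^*$, so it belongs to the span of the columns $g_P$. $\square$

### 5.4 Transmission Stopping

The preceding steps may fail in an irregular trial. A node *fails*, and takes no further part in that trial, if it meets an undefined situation, exceeds the word length, or misses a deadline. It also fails if it would exceed $C B\log^3B$ transmissions. The constant $C$ and the polynomial deadlines are chosen large enough for every regular trial.

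Each trial ends with the following check, performed at fixed times.

1. Each node broadcasts its list of published words. It fails unless every in-neighbor sends the same list. It also fails unless the resulting table admits a solution $(q',x)$ of (5), with $q'$ in place of $q$. A fixed rule selects one solution.
2. For each column $P$, each node announces which of its outgoing links it regards as belonging to $P$. These are none, one, or all of them, so at most one transmission is needed.
3. Each node forms a vector beginning with $(y_v,1)$. Its entry for $P$ is the number of outgoing links it announced, minus the number of announcements it received.
4. These vectors are summed along the forest by unicasts. The sender subtracts every quantity sent, and the receiver adds it. At the deadline, a node fails unless the total vector it holds is zero or a row of the table.

**Lemma 6.** *No node fails in a regular trial. In any trial with at least one participant and no failure, all nodes participate and obtain $q'=q$.*

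**Proof.** The first assertion follows from Lemmas 4 and 5. The check costs $O(B\log^2B)$ transmissions per node, and leaves each root with the row of its type.

For the second assertion, Step 1 and strong connectivity imply that all nodes participate and hold the same table. Whatever happened before the check, the vectors in Step 3 sum to $(\sum_vy_v,n,0,\dots,0)$. Step 4 preserves this sum. Every final vector satisfies the homogeneous relation (5) with $q'$. Summing over the nodes gives $\sum_vy_v-q'n=0$. $\square$

> **Algorithm 1: Exact averaging with transmission stopping**
>
> **Initialization:** All nodes participate in epoch 1.
>
> **Iteration:** Epoch $e=1,2,\dots$ consists of a trial with $B=2^e$, followed by $2B^2$ waiting steps.
>
> 1. At the end of the trial, each participant that has not failed adopts $q'$. Each participant that has failed broadcasts an alarm numbered $e$.
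> 2. Every node, participating or not, forwards each alarm number once.
> 3. A node participates in epoch $e+1$ exactly if it raised or forwarded an alarm during epoch $e$.

**Theorem 4.** *On every network, Algorithm 1 computes the exact average and stops transmitting within $m^{O(1)}$ steps. Each node makes $O(B_0\log^3m)$ transmissions of $O(\log m)$ bits.*

**Proof.** Let $e_0$ be the first epoch with $2^{e_0}\ge B_0$. From this epoch on, the waiting period is long enough for every outstanding alarm to reach all nodes and finish.

If nobody participates in epoch $e_0+1$, all activity has ended. If everybody participates, the trial is regular and is the last one. Otherwise Lemma 6 gives an alarm. Everybody then participates in epoch $e_0+2$, whose trial is regular and is the last one.

The last trial with a participant has no failure, since a failing node would participate again. Lemma 6 shows that all final estimates equal $q$. Every parameter used is less than $8B_0$. Summing the transmission limits and epoch lengths proves the bounds, since alarms add only $O(\log m)$ transmissions. $\square$

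**Remark 2.** Algorithm 1 uses timers, and its memory requirement is polynomial. In these two respects it asks more of the nodes than the algorithm of [1]. The lower bounds allow both resources.

## 6. ENERGY REQUIREMENTS FOR EXACT QUANTIZED AVERAGE CONSENSUS

Theorems 1 and 4 give the following answer to the energy question.

**Corollary 1.** *Consider correct deterministic algorithms with logarithmic messages and polynomial stopping time. On networks with at most $m$ links, degrees at most $\sqrt m$, and distinct initial values, the optimal worst-case number of transmissions of the busiest node is*
$$\Omega\big(\sqrt{m/\log m}\big)\quad\text{and}\quad O\big(\sqrt m\,\log^3m\big).$$

In the radio model used in [1], transmission over a fixed range costs a constant amount of energy per bit. On the class in Corollary 1, the battery capacity needed for transmissions is therefore $\sqrt m$, up to logarithmic factors.

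For comparison, a standard tree construction removes the polynomial cost when nodes can reply to their neighbors.

**Proposition 1.** *Suppose that all links are two-way, and that each node knows which incoming and outgoing ports belong together. Then exact averaging with transmission stopping is possible deterministically, without global knowledge, in polynomial time and with $O(\log^3n)$ transmissions of $O(\log n)$ bits per node.*

**Proof.** Use the epochs of Algorithm 1 with the following trial. Each node starts with the mass $(Y,Z)=(y_v,1)$. As in [1], the leading mass has the largest $Z$, with ties decided by $Y$.

To *gather*, publish the leading mass and flood from its holders. Then sum all masses toward these holders along the reversed flood forest, deepest nodes first. Repeat until all nonzero masses are equal.

Suppose that all nodes participate and $n\le B^2$. If the nonzero masses are unequal and their smallest $Z$ is $\zeta$, one gathering creates a mass with $Z\ge2\zeta$. After at most one more, every nonzero mass has $Z\ge2\zeta$. Thus $O(\log B)$ gatherings suffice, and the trial can be limited to $O(\log^2B)$ transmissions per node.

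For the check, neighbors compare the last published mass, and each node verifies that it holds this mass or zero. Mass is conserved in every trial, so the conclusion of Lemma 6 holds. The proof of Theorem 4 now gives $O(\log n)$ epochs. $\square$

## 7. CONCLUSIONS

On anonymous digraphs of unknown size, exact averaging with logarithmic messages and polynomial stopping time requires a polynomial battery in the worst case. This remains true for deterministic algorithms with degrees at most two, and for randomized algorithms that are correct with probability one. For deterministic algorithms, distinct values and degrees at most $\sqrt m$, the optimal exponent of $m$ is $1/2$.

Two gaps remain for deterministic algorithms with unrestricted values. The exponent of $m$ lies between $1/2$ and $2/3$ on general digraphs, and between $1/3$ and $2/3$ for bounded degrees. It is also open how much energy a known polynomial bound on the network size can save.
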